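# One-Round Training of the FDR-SVM Saves Exactly One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits each client must send to train the Federated Distributionally Robust Support Vector Machine (FDR-SVM) in a single round. Let $P$ be the number of features, $\delta$ the accuracy, and $e(k)=2k/(k+3)$. Known results on zonoids let a client describe its entire worst-case risk function in about $\delta^{-e(P)}$ bits. We show that this is necessary if the server must report the optimal value. If the server needs only a classifier, the optimal length for every $P\ge7$ is $\delta^{-e(P-1)+o(1)}$. The saving comes from a compression theorem that allows large errors in the risk wherever convexity keeps them from affecting the minimizer.

## 1 Introduction

Industrial sites that cannot pool their sensor records can still train a common fault classifier through a server. The FDR-SVM of Ibrahim et al. [2025] does so while guarding against errors in both features and labels. Its two training algorithms require repeated synchronous exchanges. When a site is rarely connected, or every transmission needs approval, one would prefer a single message per client. How long must that message be?

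A distributionally robust model has two outputs: a classifier, and an optimal value that certifies its performance. The server obtains both if every client describes its worst-case risk uniformly over all classifiers. We show that the classifier alone is polynomially cheaper.

**Contributions.** Write $e(k)=2k/(k+3)$, and fix the dimension and the model parameters.

1. We prove a compression theorem for sums of hinge functions. It preserves increments, up to a fraction of the Jensen gap, using polynomially fewer points than are needed to preserve values.
2. For $P\ge7$, we derive a deterministic one-round training protocol with messages of $\delta^{-e(P-1)+o(1)}$ bits. It applies to any norm, any number of clients and arbitrarily heterogeneous data.
3. We prove matching lower bounds, valid for randomized protocols with two clients.

| Server's output | Optimal bits per client |
|---|---|
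| Optimal value | $\delta^{-2P/(P+3)}$, up to logarithms |
| Classifier ($P\ge7$) | $\delta^{-2(P-1)/(P+2)+o(1)}$ |

## 2 Background and Prior Work

**Distributionally Robust Federated Learning.** The FDR-SVM combines local copies of the Wasserstein SVM of Shafieezadeh-Abadeh et al. [2019] through a Mixture of Wasserstein Balls (MoWB). Hernandez et al. [2026] and Liu et al. [2026] give iterative methods for related models. One-round averaging [Zhang et al., 2013] relies on smoothness and identically distributed data, which we do not assume.

**Compressing the Hinge Loss.** Huang et al. [2022] construct coresets for Wasserstein DRO. Munteanu and Omlor [2024] and Alishahi et al. [2026] give sampling bounds for classification losses, with quadratic dependence on $1/\delta$.

In fixed dimension, uniform approximation of the hinge risk amounts to approximating a zonoid, for which the exponent $e(P)$ is optimal [Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023]. Andoni et al. [2020] distinguish evaluating the SVM objective from optimizing it, and prove polynomial lower bounds for both. Li et al. [2023] show that $e(P)$ is the exact exponent for evaluation by arbitrary data structures. Without strong convexity, we know of no earlier bound for optimization with a smaller exponent.

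**Incidence Geometry.** Our main proof compares point–hyperplane incidences across scales, as in the high–low method of Guth et al. [2019]. Rescaling to a well-spread piece and then showing that incidences persist is a strategy of Cohen et al. [2025]. The smoothness estimate is of the kind proved by Mattila and Sjölin [1999]. Repeated thinning by partial coloring follows Matoušek [1996] and Siegel [2023].

## 3 Problem Setting

Each of $G$ clients holds finitely many samples $(x,y)\in\mathbb R^P\times\{\pm1\}$ with Euclidean norm $|x|\le R$. Let $\mu_g$ be the empirical law of $z=yx$ at client $g$. The client has weight $\alpha_g\ge0$, with $\sum_g\alpha_g=1$, and radius $\varepsilon_g$. The transportation cost is $\|x-x'\|+\kappa1_{\{y\ne y'\}}$, for a norm $\|\cdot\|$ and $\kappa>0$.

We use the version of the model in which perturbed features range over $\mathbb R^P$, as in the ADMM algorithm of Ibrahim et al. By their separability and duality formulas, the MoWB objective is $F=\sum_g\alpha_gf_g$, where

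$$
f_g(w)=\min_{\lambda\ge\|w\|_*}\ \lambda\varepsilon_g+\int\max\{(1-w\cdot z)_+,\ (1+w\cdot z)_+-\kappa\lambda\}\,d\mu_g(z).\tag{1}
$$

Assume $\bar\varepsilon=\sum_g\alpha_g\varepsilon_g>0$. Each $f_g$ is convex, $F(0)=1$ and $F(w)\ge\bar\varepsilon\|w\|_*$. All minimizers therefore lie in $\mathcal W=\{w:\|w\|_*\le1/\bar\varepsilon\}$.

**Definition 1 (One-Round Protocol).** Each client sends one message, computed from its own data, the public parameters and possibly shared random bits. The protocol *$\delta$-trains* if, on every input, the server outputs $\hat w$ with $F(\hat w)\le\min F+\delta$ with probability at least $2/3$. It *$\delta$-certifies* if it instead outputs $\min F$ to within $\delta$.

Throughout, $\delta\in(0,1/2)$. Constants $c,C$ may depend on $P,R,\kappa,\bar\varepsilon$, the norm, and the parameters $\beta,L$ below. They do not depend on $\delta$, $G$ or the data.

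## 4 Increment-Preserving Compression

### 4.1 Threshold Form of the Risk

Fix a client, drop its index, and set

$$
\tau=\varepsilon/\kappa,\qquad\gamma(s)=s+\min(s,1),\qquad\Psi(w,s)=\int(w\cdot z-s)_+\,d\mu.
$$

**Proposition 1 (Threshold Form).** *We have $f(w)=\min\{\Lambda(w,s):\gamma(s)\ge\kappa\|w\|_*\}$, where*

$$
\Lambda(w,s)=\tau\gamma(s)+\int(1-w\cdot z)\,d\mu+\Psi(w,s)+\Psi(w,\min(s,1)).
$$

*A minimizer is $s(w)=\max\{h(w),\kappa\|w\|_*-1\}$, where*

$$
h(w)=\max\big\{\kappa\|w\|_*/2,\ \inf\{s\ge0:\mu(w\cdot z>s)\le\tau\}\big\}.
$$

*The function $h$ is positively homogeneous and $C$-Lipschitz.*

*Proof.* See Appendix A.2.1.

### 4.2 Compression Guarantees

The *Jensen gap* of a convex function $\varphi$ is

$$
J_\varphi(b,b')=\varphi(b)+\varphi(b')-2\varphi\big(\tfrac{b+b'}2\big).
$$

It cannot increase when $[b,b']$ is replaced by a subsegment. For $\varphi(b)=(b\cdot v)_+$ and endpoints $a\pm u$, it equals

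$$
j(a,u,v)=(|u\cdot v|-|a\cdot v|)_+.
$$

**Definition 2 (Transversal Pairs and Thin Sets).** Let $L\ge1$, and work in $\mathbb R^{P+1}$.

- A pair $(a,u)$ with $a\ne0$ is *$L$-transversal* if $|u|\le L|u^\perp|$, where $u^\perp$ is the component of $u$ orthogonal to $a$. Equivalently, $|a||u|\le L|a\wedge u|$.
- A set is *$L$-thin* if, for all $r\le r'$, the directions $a/|a|$ of its nonzero elements that lie in any one ball of radius $r'$ can be covered by $L(r'/r)^{P-1}$ balls of radius $r$.

The graph of $h$ is $C$-thin, because its directions form a bi-Lipschitz image of $S^{P-1}$.

**Theorem 1 (Low-Rank Sign Approximation).** *Let $P\ge7$ and $P-1<\beta<P$. Let $\pi$ and $\mu$ be finitely supported measures of mass at most one, on rows $(a,u)$ and columns $v$ respectively. Assume $0<|a|,|v|\le1$ and $|u|\le1$, and that one of the following holds:*

- **(T)** *every row is $L$-transversal;*
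- **(S)** *every row has $u=a$, and the vectors $a$ form an $L$-thin set.*

*If $n\ge1$ and $\iint j\,d\pi\,d\mu\le n^{-3/\beta}$, then there is a $0$–$1$ matrix $\Sigma$ of rank at most $Cn$ with*

$$
\iint\big(\Sigma-1_{\{a\cdot v>0\}}\big)^2(u\cdot v)^2\,d\pi\,d\mu\le Cn^{-3/\beta}.
$$

*Proof.* See Appendix A.2.2.

**Theorem 2 (Compression).** *Let $P\ge7$ and $P-1<\beta<P$. Let $\mu$ be a finitely supported probability measure on $\{v\in\mathbb R^{P+1}:0<|v|\le1\}$, and put $\Psi(b)=\int(b\cdot v)_+d\mu$. Let $\Gamma$ be an $L$-thin set.*

*There is a probability measure $\tilde\mu$ with the same mean, supported on at most $C\delta^{-e(\beta)}\log(1/\delta)$ atoms of $\mu$, whose error $E(b)=\int(b\cdot v)_+\,d(\tilde\mu-\mu)$ satisfies:*

1. *$|E(b)|\le\delta$ for all $b\in\Gamma$ with $|b|\le1$;*
2. *$|E(a+u)-E(a-u)|\le\frac14J_\Psi(a+u,a-u)+\delta$ for all $L$-transversal $(a,u)$ with $|a\pm u|\le1$.*

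*Proof.* See Appendix A.2.3.

**Remark 1.** Transversality cannot be dropped. For $u=a$ the Jensen gap vanishes, so part 2 would give uniform approximation, which requires the exponent $e(P)$. Label flips produce exactly such radial segments, since their threshold $h$ is homogeneous. Part 1 handles them.

## 5 One-Round Training

### 5.1 Solution Algorithm

> **Algorithm 1.**
>
> **Client update.** Apply Theorem 2, after rescaling by constants, to the law of $(z,-1)$, with $\Gamma$ the graph of $h$. Send the retained points and their weights, each rounded to $O(\log(1/\delta))$ bits.
>
> **Server update.** Define $\tilde f_g$ by (1) from the received measure. Return a minimizer of $\sum_g\alpha_g\tilde f_g$ over $\mathcal W$.

**Theorem 3 (Training Cost).** *For $P\ge7$ and every $\beta\in(P-1,P)$, Algorithm 1, run with accuracy $\delta/16$, deterministically $\delta$-trains the FDR-SVM. Each client sends at most $C\delta^{-e(\beta)}\log^2(1/\delta)$ bits.*

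*Proof.* See Appendix A.2.4.

**Remark 2.** The proof gives a separate inequality for each client. For optimization over the same set $\mathcal W$, the messages therefore remain valid if the server later changes the weights, drops clients, or adds convex penalties or constraints.

### 5.2 Optimality

**Theorem 4 (Lower Bounds and Certification Cost).** *Let $P\ge3$. There is $c_0>0$, depending only on $P$ and the norm, with the following property. Consider two equally weighted clients with a common radius $\varepsilon$, where $\kappa\le c_0R$ and $0<\varepsilon\le c_0\kappa$. For all small $\delta$:*

1. *$\delta$-training requires messages of $c\,\delta^{-e(P-1)}/\log(1/\delta)$ bits;*
2. *$\delta$-certification requires messages of $c\,\delta^{-e(P)}/\log(1/\delta)$ bits.*

*For arbitrary parameters and any number of clients, $C\delta^{-e(P)}\log(1/\delta)$ bits per client suffice for both tasks.*

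*Proof.* See Appendix A.2.5. The last assertion is a direct consequence of the known zonoid theorem.

## 6 Conclusions

For $P\ge7$, the classifier in dimension $P$ has the same one-round communication exponent as the certificate in dimension $P-1$. For $3\le P\le6$, our results place the training exponent between $e(P-1)$ and $e(P)$ but do not determine it.

The results concern message length as $\delta\to0$. The constants are large, and we make no claims about running time, privacy or empirical performance. We have not treated the variant in which perturbed features are confined to a box.

## A Proofs

### A.1 Preliminary Lemmas

**Lemma 1 (Partial Coloring; Lovett and Meka, 2015).** *Let $b_l\in\mathbb R^N$ and $\lambda_l\ge0$ satisfy $\sum_l\exp(-\lambda_l^2/16)\le N/16$. Then some $x\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|x\cdot b_l|\le\lambda_l|b_l|$ for all $l$.*

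The published statement has coordinates arbitrarily close to $\pm1$, and this form follows by compactness.

The next estimate is standard. Write $[\mu]_r$ for the largest $|\mu|$-mass of a ball of radius $r$.

**Lemma 2 (Fourier Decay).** *Let $\pi,\mu$ be signed measures on $S^P$ of total variation at most one. Let $\nu$ be the image of $\pi\otimes\mu\otimes\mathrm{Leb}_{[1,2]^2}$ under $(a,v,s,s')\mapsto ss'\,a\cdot v$. Then $|\hat\nu|\le1$, and for $|\xi|\ge1$,*

$$
|\hat\nu(\xi)|^2\le C|\xi|^{P-1}[\pi]_{1/|\xi|}[\mu]_{1/|\xi|}.
$$

*Proof.* Put $r=1/|\xi|$, and let $\pi',\mu'$ be the image measures of $sa$ and $s'v$. Then $[\pi']_r\le Cr[\pi]_r$, and likewise for $\mu'$. Choose a Schwartz function $U$ with $|U|\ge1$ on $B(0,2)$ and $\hat U$ supported in $B(0,1)$. Define

$$
V(x)=U(x)\int e^{-i\xi x\cdot y}\,d\mu'(y).
$$

We have $\|\hat V\|_\infty\le C[\mu']_r$ and $\|\hat V\|_1\le C$, so $\|V\|_2^2\le C[\mu']_r$.

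Since $\hat V$ is supported in $B(0,3/r)$, we have $V=V*k_r$, where $k_r=r^{-P-1}k(\cdot/r)$ for a fixed Schwartz function $k$. Hence $|V|^2\le C|V|^2*|k_r|$, and

$$
|\hat\nu(\xi)|^2\le\int|V|^2\,d|\pi'|\le Cr^{-P-1}[\pi']_r[\mu']_r.\qquad\square
$$

The last lemma is a version of the evaluation lower bound of Li et al. [2023]. We prove the form we need. Write $x=(x',x_k)\in\mathbb R^k$ and

$$
H_\mu(\zeta,b)=\int(x_k-\zeta\cdot x'-b)_+\,d\mu(x).
$$

**Lemma 3 (Packing).** *For $k\ge2$ and small $\delta$, there are $\exp(c\delta^{-e(k)})$ probability measures on $[0,1]^k$ whose functions $H_\mu$ are pairwise $\delta$-separated in the uniform norm on $\{|\zeta|,|b|\le C\}$. The constants depend only on $k$.*

*Proof.* Divide the cube into $r^{-k}$ cubes with lower corners $x^{(i)}$. Fix a nonzero smooth $\phi$, compactly supported in $(0,1)^k$, with $|\partial_k^3\phi|\le1$. To a sign vector $\sigma$ associate the density $1+\partial_k^3\phi_\sigma$, where

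$$
\phi_\sigma(x)=r^3\sum_i\sigma_i\,\phi\big((x-x^{(i)})/r\big).
$$

By the Gilbert–Varshamov bound, there are $\exp(cr^{-k})$ sign vectors that differ pairwise in at least a quarter of their entries.

For two of them, put $\varphi=\phi_\sigma-\phi_{\sigma'}$ and $g=\partial_k\varphi$. The bumps have disjoint supports, so $\|\varphi\|_2\asymp r^3$, $\|g\|_2\asymp r^2$ and $\|\nabla g\|_2\asymp r$. By Markov's inequality, half of $\int|\hat g|^2$ comes from $\{|\xi|\le C/r,\ |\xi_k|\ge c/r\}$.

The difference of the two functions $H$ is $D(\zeta,b)=\int g(x',\zeta\cdot x'+b)\,dx'$. Its Fourier transform in $b$ is $\hat g(-\xi_k\zeta,\xi_k)$. Plancherel's theorem therefore gives

$$
\int_{|\zeta|\le C}\int D^2\,db\,d\zeta\ge cr^{k-1}\|g\|_2^2\ge cr^{k+3}.
$$

The integrand has bounded support, so $\sup|D|\ge cr^{(k+3)/2}$. Take $r\asymp\delta^{2/(k+3)}$. $\square$

### A.2 Proofs of the Main Results

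#### A.2.1 Proof of Proposition 1

Substitute $\kappa\lambda=\gamma(s)$, with $s\ge0$, in (1). Checking $s\le1$ and $s\ge1$ separately gives

$$
\max\{(1-m)_+,(1+m)_+-\gamma(s)\}=1-m+(m-s)_++(m-\min(s,1))_+.
$$

This is the stated formula. For almost every $s$,

$$
\partial_s\Lambda(w,s)=\gamma'(s)\big(\tau-\mu(w\cdot z>s)\big),\qquad\gamma'(s)\ge1.\tag{2}
$$

The constraint is $s\ge\max\{\kappa\|w\|_*/2,\ \kappa\|w\|_*-1\}$, so $s(w)$ is a minimizer. The quantile in the definition of $h$ is positively homogeneous and $R$-Lipschitz in $w$. $\square$

#### A.2.2 Proof of Theorem 1

We first remove, by induction, the places where rows or columns concentrate. On what remains, the distribution of $a\cdot v$ is smooth at the relevant scales. In case (T), a small Jensen gap forces its density nearly to vanish at zero, and this closes the induction.

Set

$$
\theta=\frac\beta{\beta+3},\qquad\iota=\frac{\beta-P+1}2,\qquad\chi=P-1+\iota<\beta.
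$$

Let $\omega=15P/\iota$ in case (T) and $\omega=1-\theta$ in case (S). In the proof of (3) below, constants do not depend on $L$.

**Step 1: A statement suited to induction.** Allow $\pi,\mu$ to have any finite mass and $u$ to have any length. Define

$$
Z=\int|a|^2d\pi\int|v|^2d\mu,
$$

$$
\mathcal E=\min_\Sigma\Big\{\operatorname{rank}\Sigma+\iint_{\Sigma\ne1_{\{a\cdot v>0\}}}\min(|u\cdot v|,|a\cdot v|)^2\,d\pi\,d\mu\Big\}-\iint j\,d\pi\,d\mu,
$$

where $\Sigma$ ranges over $0$–$1$ matrices. We will prove

$$
\mathcal E\le CL^\omega Z^\theta.\tag{3}
$$

To deduce the theorem, multiply $\mu$ by $n^{1+3/\beta}$. Then $Z^\theta\le n$ and $\iint j\le n$, so the minimum in braces is $O(n)$. It remains to use $|u\cdot v|=\min(|u\cdot v|,|a\cdot v|)+j$, together with $j^2\le j$ when $|u|\le1$.

The quantity $\mathcal E$ is subadditive over partitions of the matrix into rectangles. With at most $N$ columns, $\mathcal E\le\min(N,Z)\le N^{1-\theta}Z^\theta$. Hence there is a least $A\ge0$ such that $\mathcal E\le AL^\omega Z^\theta$ for all $L$ and all configurations of the given type with at most $N$ columns. It suffices to prove $A\le C+A/2$, with $C$ independent of $N$.

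Divide each $v$ by $|v|$ and multiply its weight by $|v|^2$. Likewise, divide each row by $|a|$ and multiply its weight by $|a|^2$. This preserves $Z$ and the minimum in braces, and it can only decrease $\iint j$. We may thus assume $|a|=|v|=1$.

From now on, put $n=Z^\theta$, so that $Z=n^{1+3/\beta}$. We may assume $n\ge1$, since otherwise $\mathcal E\le Z\le n$. Let $\bar\pi,\bar\mu$ be $\pi,\mu$ normalized to mass one. A row is located at its vector $a$.

For any rectangle, restrict $\bar\pi,\bar\mu$ to it without renormalizing, and form $\nu$ as in Lemma 2. Fix an even, positive Schwartz function $\phi$ with $\hat\phi$ supported in $[-1,1]$. On this rectangle define

$$
p(r)=(\bar\pi\otimes\bar\mu)\{|a\cdot v|\le2r\},\qquad I(r)=\int r^{-1}\phi(y/r)\,d\nu(y).
$$

Then

$$
p(r)\le CrI(r)\le Cr\int_{|\xi|\le1/r}|\hat\nu(\xi)|\,d\xi.\tag{4}
$$

**Step 2: Localization.** Suppose the columns, or the rows, of a rectangle are divided into $M$ cells of diameter at most $\rho\le1/4$. We claim that its value of $\mathcal E$ is at most

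$$
M+CAL^\omega n\big(M_*^{3/\beta}\rho^2p(\rho)\big)^\theta.\tag{5}
$$

Here $M_*=M/\rho$ for column cells in case (S), and $M_*=M$ otherwise.

Consider a column cell $Q$ and fix $v_Q\in Q$. Rows with $|a\cdot v_Q|>\rho$ have constant sign on $Q$, so together they contribute at most $1$. Call the set of other rows $Q'$.

Let $T$ multiply $v_Q$ by $\rho$ and fix its orthogonal complement. On $Q'\times Q$ we have $|Tv|\le2\rho$ and $1\le|T^{-1}a|\le\sqrt2$. The substitution

$$
v\mapsto2Tv,\qquad(a,u)\mapsto\tfrac12(T^{-1}a,T^{-1}u)
$$

preserves $\mathcal E$ and keeps $a,v$ in the unit ball. The new value of $Z$ is at most $8Z\rho^2\bar\pi(Q')\bar\mu(Q)$. These values sum over the cells to at most $8Z\rho^2p(\rho)$. Row cells are treated in the same way, with $T$ acting on the rows and $T^{-1}$ on the columns.

The parameter $L$ changes as follows.

- *Case (T), row cells.* We have $|Ta\wedge Tu|\ge\rho|a\wedge u|$, $|Ta|\le2\rho$ and $|Tu|\le|u|$. So $L$ becomes $2L$.
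- *Case (T), column cells.* The map $T^{-1}$ does not decrease $|a\wedge u|$. If $|T^{-1}u|\le10|u|$, the new row is therefore $15L$-transversal. Otherwise $T^{-1}u$ is within $6^\circ$ of the line through $v_Q$, while $T^{-1}a$ is at least $44^\circ$ from it. The new row is then $2$-transversal.
- *Case (S), row cells.* In the central projection onto the tangent plane at the cell's chosen point, $T$ acts as a dilation. This chart is uniformly bi-Lipschitz on the cell and on its image. So $L$ becomes $CL$.
- *Case (S), column cells.* The map $a\mapsto T^{-1}a/|T^{-1}a|$ on $Q'$ has a $C$-Lipschitz inverse. It sends the part of $Q'$ in any $r$-ball into $C/\rho$ balls of radius $r$. So $L$ becomes $CL/\rho$.

The definition of $A$ and Hölder's inequality now give (5), since $(1-\theta)/\theta=3/\beta$.

**Step 3: Removing concentrated parts.** Let $\chi'=\chi$ in case (T) and $\chi'=\chi-1$ in case (S). Fix a large constant $K\ge4^P$. Consider nested dyadic cubes of diameters $\rho_i=2^{-i}\ge n^{-1/\chi}$, $i\ge0$.

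A cube of generation $i$ is *heavy* for rows if its $\bar\pi$-mass exceeds $K\rho_i^\chi$, and for columns if its $\bar\mu$-mass exceeds $K\rho_i^{\chi'}$. Heavy cubes have diameter at most $1/4$. The *level* of a row or column is the first generation at which its cube is heavy, or $\infty$ if there is none.

For finite $i$, the entries whose smaller level is $i$ form two rectangles. In each, one side is covered by heavy cubes of generation $i$, so $M\le M_*\le\rho_i^{-\chi}/K$. Both sides have level at least $i$, so the restricted measures satisfy

$$
[\bar\pi]_r\le CKr^\chi,\qquad[\bar\mu]_r\le CKr^{\chi'}\qquad(r\ge\rho_i).\tag{6}
$$

Put $\sigma=(\chi+\chi'-P+1)/2$. Then $\sigma>(P-2)/2>\beta/3>1$. By Lemma 2 and (4),

$$
p(\rho_i)\le C\rho_i\int_{\mathbb R}\min(1,K|\xi|^{-\sigma})\,d\xi\le CK^{1/\sigma}\rho_i.\tag{7}
$$

By (5), all these rectangles together contribute at most

$$
Cn+CAL^\omega n\,K^{(1/\sigma-3/\beta)\theta}\sum_i\rho_i^{3(1-\chi/\beta)\theta}.
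$$

The series is bounded, the power of $K$ is negative, and $C$ does not depend on $K$. Fix $K$ so that the total is at most $Cn+AL^\omega n/4$.

There remains the *core*, where both levels are infinite. On it, (6) holds for $r\ge n^{-1/\chi}$. As in (7), $p(r)\le Cr$ for those $r$. Constants may now depend on $K$.

**Step 4: The core in case (S).** Put $r=(L/Z)^{1/(\beta+3)}$, so that $r\ge n^{-1/\chi}$. If $r>1$, then $\mathcal E\le Z\le L^\omega n$.

Otherwise divide the rows into $CLr^{-(P-1)}$ cells of diameter at most $r$. Give each row the signs of a representative of its cell. An entry is wrong only if $|a\cdot v|\le r$. The core therefore contributes at most

$$
CLr^{-\beta}+CZr^3\le CL^\omega n.
$$

This finishes case (S).

**Step 5: The core in case (T).** Put $t=n^{-1/P}$. Divide the columns into $Cn$ cells of diameter at most $t$, and give each column the signs of a representative. Wrong entries have $|a\cdot v|\le t$, and their normalized mass is at most $Ct$.

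Rows with $|u|\le t^{7/5}$ thus contribute at most $Cn+CZt^{19/5}\le Cn$, because $19/(5P)\ge3/\beta$.

Restrict from now on to the other core rows. The same matrix bounds their contribution by $Cn+CZt^3-\iint j\,d\pi\,d\mu$. This is at most $Cn$ unless

$$
\iint j\,d\bar\pi\,d\bar\mu\le Ct^3,\tag{8}
$$

which we therefore assume.

Write $\bar u=u/|u|$. Define $I^*$ like $I$, with each entry weighted by $(\bar u\cdot v)^2$. This weight is a sum of $(P+1)^2$ products of a bounded row function and a bounded column function. Lemma 2 and (6) therefore bound both relevant Fourier transforms by

$$
C\min(1,|\xi|^{-\sigma})+C|\xi|^{(P-1)/2}/n.
$$

Here $\sigma=(P-1)/2+\iota>3$, since $P\ge7$. Over $|\xi|\le t^{-3/2}$, the second term integrates to at most $Ct^{(P-3)/4}\le Ct$.

As $\phi$ is even, $|\hat\phi(r\xi)-\hat\phi(r'\xi)|\le C\min(1,r^2\xi^2)$ for $r'\le r$. Consequently, for $t^{3/2}\le r'\le r\le1$,

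$$
I(r)\le C,\qquad|I(r)-I(r')|+|I^*(r)-I^*(r')|\le C(r^2+t).\tag{9}
$$

*The weighted density is small.* On our rows,

$$
(\bar u\cdot v)^2\le|\bar u\cdot v|\le t^{-7/5}(|a\cdot v|+j).
$$

By (9), $\nu([-r,r])\le Cr$ for all $r\ge t^{3/2}$. Together with (8) and the decay of $\phi$, this gives

$$
I^*(t^{3/2})\le Ct^{-7/5}\big(t^{3/2}+t^{-3/2}t^3\big)\le Ct^{1/10}.
$$

Put $r_0=t^{1/20}$. By (9), $I^*(r)\le Cr^2$ for $r_0\le r\le1$.

*The unweighted density is small.* For such $r$, let $\eta=r^{1-\iota/3}\ge r$. Entries with $|\bar u\cdot v|>\eta$ contribute at most $CrI^*(r)/\eta^2$ to $p(r)$.

For a fixed row, the other relevant columns satisfy $|a\cdot v|\le2r$ and $|\bar u\cdot v|\le\eta$. By transversality, their coordinate along $u^\perp/|u^\perp|$ has size at most $3L\eta$. They are therefore covered by $CL\eta r^{1-P}$ balls of radius $r$, each of mass at most $Cr^\chi$. Hence

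$$
p(r)\le Cr^3/\eta^2+CL\eta r^\iota\le CLr^{1+2\iota/3}.
$$

The resulting bound also holds trivially for $r>1$. Summing over dyadic shells gives

$$
I(r_0)\le\frac C{r_0}\sum_{i\ge0}8^{-i}p(2^ir_0)\le CLt^{\iota/30}.\tag{10}
$$

*Closing the induction.* Let $\rho\le1/4$ be a small constant, and suppose first that $Lt^{\iota/30}\le\rho^2$. Then $r_0\le\rho$ and $t\le\rho^2$. So (9) and (10) give $I(\rho)\le C\rho^2$, and hence $p(\rho)\le C\rho^3$.

Apply (5) with $C\rho^{-P}$ column cells. The contribution is at most

$$
C\rho^{-P}+CAL^\omega n\,\rho^{(5-3P/\beta)\theta}.
$$

Since $3P/\beta<5$, we can fix $\rho$ so that the second term is at most $AL^\omega n/4$.

If instead $Lt^{\iota/30}>\rho^2$, then $n\le CL^{30P/\iota}$, and so $\mathcal E\le Z\le n^{3/2}\le CL^\omega n$.

In every case, the whole configuration satisfies $\mathcal E\le(C+A/2)L^\omega n$. This proves (3). $\square$

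#### A.2.3 Proof of Theorem 2

**One thinning step.** Suppose the current measure has $N$ atoms $v_i$ with weights $p_i$, where $N$ is large. Let $\Psi'$ be its hinge sum. The set $\mathcal I=\{i:p_i\le2/N\}$ has at least $N/2$ elements.

Choose a $1/N$-net, of size $N^{O(1)}$, inside each of the following sets:

- **(U)** the unit ball;
- **(S)** the nonzero points of $\Gamma$ in the unit ball;
- **(T)** the $L$-transversal pairs with $|a\pm u|\le1$ and $J_{\Psi'}(a+u,a-u)\le N^{-3/\beta}$.

A point $b$ gives the test vector $(p_i(b\cdot v_i)_+)_{i\in\mathcal I}$. A pair gives the difference of the test vectors of $a+u$ and $a-u$.

Fix one of the families (S) and (T), and any probability distribution $\pi$ on it. Apply Theorem 1 with $n=cN$ to the columns $Np_iv_i/2$, $i\in\mathcal I$, each of weight $1/N$. In case (S), approximate $(b\cdot v)_+$ by $\Sigma\,(b\cdot v)$. In case (T), approximate the increment by $2\Sigma\,(u\cdot v)$, using the identity

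$$
\Big|((a+u)\cdot v)_+-((a-u)\cdot v)_+-2\cdot1_{\{a\cdot v>0\}}\,u\cdot v\Big|=j(a,u,v).
$$

These entrywise products have rank at most $(P+1)\operatorname{rank}\Sigma$, which is at most $N/200$ for small $c$. So there is an orthogonal projection $\Pi$ of rank at most $N/200$ for which the test vectors $y$ satisfy

$$
\mathbb E_\pi\,y^{\mathsf T}(\mathrm{Id}-\Pi)y\le CN^{-1-3/\beta}.
$$

By the minimax theorem, a single matrix $X$, with $0\preceq X\preceq\mathrm{Id}$ and $\operatorname{tr}X\le N/200$, satisfies $y^{\mathsf T}(\mathrm{Id}-X)y\le CN^{-1-3/\beta}$ for every test vector in the family. Its eigenvectors with eigenvalue above $1/2$ span a subspace of dimension at most $N/100$. Every test vector is within $CN^{-1/e(\beta)}$ of that subspace.

Apply Lemma 1 in $\mathbb R^{\mathcal I}$ with the following thresholds:

- zero, for bases of the two subspaces and for the constraints $\sum p_ix_i=0$ and $\sum p_ix_iv_i=0$;
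- $C\sqrt{\log N}$, for the components of the (S) and (T) vectors orthogonal to their subspaces;
- $C\sqrt{\log N}$, for the (U) vectors, which have length at most $2/\sqrt N$.

The hypothesis of the lemma holds because $N/50+P+3\le N/32$ for large $N$.

After negating $x$ if necessary, at least $N/8$ of its coordinates equal $-1$. Replace $p_i$ by $p_i(1+x_i)$ for $i\in\mathcal I$. This preserves mass and mean, and leaves at most $7N/8$ atoms.

Passing from the nets to the full sets costs $O(1/N)$. The step therefore changes $\Psi'$ by at most $C\sqrt{\log N/N}$ on the unit ball. It changes the values in (S) and the increments in (T) by at most $C\sqrt{\log N}\,N^{-1/e(\beta)}$.

**Iteration.** Repeat the step while $N>N_0=C'\delta^{-e(\beta)}\log(1/\delta)$, with $C'$ large. The sizes decrease geometrically, so the errors of order $\sqrt{\log N}\,N^{-1/e(\beta)}$ sum to at most $\delta$. This proves part 1. For part 2, it covers the steps at which the given pair belongs to (T).

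At any other step, $J_{\Psi'}>N^{-3/\beta}$. The earlier steps give $|\Psi'-\Psi|\le C\sqrt{\log N/N}$ on the unit ball. Since $\beta>6$ and $N>N_0$, it follows that $J_\Psi\ge N^{-3/\beta}/2$. This step therefore changes the increment by at most

$$
C\sqrt{\log N}\,N^{3/\beta-1/2}\,J_\Psi.
$$

For large $C'$, these terms sum to at most $J_\Psi/4$. $\square$

#### A.2.4 Proof of Theorem 3

Fix a client, and ignore rounding for now. By Proposition 1, both $f$ and $\tilde f$ have minimizing thresholds in $[0,C|w|]$. We thus work in a bounded set of points $(w,s)$ with $w\in\mathcal W$. After rescaling, both conclusions of Theorem 2 hold on this set for $E=\tilde\Psi-\Psi$. We take $L$ to be a sufficiently large constant. Put

$$
E_1(w)=E(w,s(w)),\qquad E_2(w)=E(w,\min(s(w),1)).
$$

**Step 1: Changing the threshold.** We claim that

$$
-2\delta\le\tilde f(w)-f(w)-E_1(w)-E_2(w)\le0.\tag{11}
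$$

The case $w=0$ is immediate. The means of the two measures agree, so evaluating $\tilde\Lambda$ at $s(w)$ gives the upper bound.

For the lower bound, take a feasible $s\le C|w|$. By (2), the total variation of $y\mapsto\Psi(w,y)+\tau y$ between $s$ and $s(w)$ is at most $\Lambda(w,s)-f(w)$. The same quantity thus bounds the Jensen gap of $\Psi(w,\cdot)$ on every subinterval.

The interval between $\min(s,1)$ and $\min(s(w),1)$ is such a subinterval, or a single point. Both of these vertical segments are transversal, since the thresholds are at most $C|w|$. Two applications of part 2 of Theorem 2 give

$$
\tilde\Lambda(w,s)\ge\Lambda(w,s)+E_1(w)+E_2(w)-\tfrac12\big(\Lambda(w,s)-f(w)\big)-2\delta.
$$

This proves (11).

**Step 2: Changing the classifier.** Define the open sets

$$
O_1=\{w:\kappa\|w\|_*-1>h(w)\},\qquad O_2=\{w:s(w)>1\}.
$$

Outside $O_i$, the point at which $E_i$ evaluates $E$ is $(w,h(w))$, so $|E_i(w)|\le\delta$ there.

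On the closure of $O_i$ we have $s(w)\ge1$. The evaluation point then lies in $\{\psi_i=1,\ s\ge1\}$, where

$$
\psi_1(w,s)=\kappa\|w\|_*-s,\qquad\psi_2(w,s)=s.
$$

Both functions are Lipschitz and positively homogeneous.

Any two such points $a\pm u$ give a transversal pair. To see this, write $u=\vartheta a+u^\perp$.

- If $|\vartheta|\le1$, then $|1-(1\pm\vartheta)\psi_i(a)|\le C|u^\perp|$. Adding and subtracting gives $|\vartheta|\le|\vartheta\psi_i(a)|+|1-\psi_i(a)|\le C|u^\perp|$.
- If $|\vartheta|>1$, the last coordinates satisfy $|u_{P+1}|\le a_{P+1}-1$, so $|u^\perp|\ge1$.

Since $a$ and $u$ are bounded, $|u|\le C|u^\perp|$ in both cases.

For $s\ge1$, the function $\Lambda$ is an affine function plus $\Psi(w,s)+\Psi(w,1)$, and the feasible set is convex. Hence, whenever $s(w),s(w')\ge1$,

$$
J_\Psi\big((w,s(w)),(w',s(w'))\big)+J_\Psi\big((w,1),(w',1)\big)\le J_f(w,w').
$$

It follows that $|E_i(w)-E_i(w')|\le\frac14J_f(w,w')+\delta$ when both points lie in the closure of $O_i$.

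If exactly one of the two points lies in $O_i$, apply this bound between it and a boundary point of $O_i$ on $[w,w']$. The function $E_i$ differs by at most $2\delta$ between that boundary point and the other endpoint. If neither point lies in $O_i$, the difference is at most $2\delta$. In all cases,

$$
|E_i(w)-E_i(w')|\le\tfrac14J_f(w,w')+3\delta.
$$

**Step 3: Aggregation.** The integrand in (1) is $|w|$-Lipschitz in $z$. Rounding points and weights to $O(\log(1/\delta))$ bits, with total mass kept equal to one, therefore changes $\tilde f$ by at most $\delta$ on $\mathcal W$. With (11), every client satisfies

$$
\big|(\tilde f_g-f_g)(w)-(\tilde f_g-f_g)(w')\big|\le\tfrac12J_{f_g}(w,w')+10\delta\qquad(w,w'\in\mathcal W).
$$

By halving the accuracy parameter in Theorem 2 and in the rounding, which changes only constants, we may replace $10\delta$ by $8\delta$.

Let $w^*$ minimize $F$, and sum these inequalities with weights $\alpha_g$. The output $\hat w$ minimizes $\sum_g\alpha_g\tilde f_g$, and $F$ at the midpoint of $\hat w$ and $w^*$ is at least $F(w^*)$. Hence

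$$
F(\hat w)-F(w^*)\le\tfrac12J_F(\hat w,w^*)+8\delta\le\tfrac12\big(F(\hat w)-F(w^*)\big)+8\delta.
$$

Thus $F(\hat w)-F(w^*)\le16\delta$. The message length follows from Theorem 2. $\square$

#### A.2.5 Proof of Theorem 4

**Upper bound.** Theorem 1 of Siegel [2023] states that every probability measure on $S^P$ can be replaced by one with $n$ atoms, changing $\int|b\cdot v|$ by at most $Cn^{-1/e(P)}$ for all unit vectors $b$.

Each client applies this to the directions of $(z,-1)$, weighted by their lengths. It sends the rounded result, the total weight and the mean of $z$. Since $y_+=(y+|y|)/2$, the server learns $\Psi$ to within $\delta$ on the relevant bounded set. By Proposition 1, it learns $F$ to within $C\delta$ on $\mathcal W$.

**Reductions for the lower bounds.** Scaling the features, $\kappa$ and $\varepsilon$ by a common factor gives an equivalent problem. We may thus take $R$ to be a large constant, and $\kappa$ and $\tau=\varepsilon/\kappa$ to be sufficiently small.

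Near-minimizers lie in a bounded set, on which (1) is uniformly Lipschitz in $\mu_g$ for the Wasserstein distance. Each client can replace an arbitrary law by a nearby empirical one. We may therefore allow arbitrary laws, at the price of replacing $\delta$ by $2\delta$.

Client 1 will encode a measure $\mu$ from Lemma 3. Client 2 will encode a query $(\zeta,b,\vartheta)$ in a bounded set.

*For training,* take $k=P-1$, $z(x)=(x,1)$ and $\lambda(w)=-w_{P-1}$. For a small constant $\lambda_1>0$, let

$$
S=\{(\lambda\zeta,\,-\lambda,\,1+\lambda b):0\le\lambda\le\lambda_1\}.
$$

Put $\ell_0=w_P-1-b\lambda(w)$, and $\ell_i=\ell_0+w_i-\zeta_i\lambda(w)$ for $1\le i<k$. Define

$$
W(w)=\sum_{i=0}^{k-1}|\ell_i|+(\ell_0-\lambda(w))_++(\ell_0+\lambda(w)-\lambda_1)_+.
$$

On $S$, the hinge risk of $z(x)$ under $\mu$ is $\lambda H_\mu(\zeta,b)$.

*For certification,* take $k=P$, $z(x)=(x',C_1-x_P)$ with $C_1$ large, and $\lambda\equiv0$. Let $S$ be the single point $(\zeta,1)/(C_1-b)$. Put

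$$
\ell_0=(C_1-b)w_P-1,\qquad\ell_i=\ell_0+w_i-\zeta_iw_P\quad(1\le i<k),\qquad W=\sum_{i=0}^{k-1}|\ell_i|.
$$

On $S$, the hinge risk is $H_\mu(\zeta,b)/(C_1-b)$.

In both cases, $W$ vanishes on $S$ and $W\ge c\operatorname{dist}(\cdot,S)$. Every affine function inside $W$ has bounded coefficients and constant term at most $-1$. So $W$ is an affine function plus a bounded positive combination of functions $(1-w\cdot z)_+$ with $|z|\le C$. Call these points $z$ the *wall points*.

**The data.** Choose $c_1>0$ so that $\Omega=\{|w|\le3,\ w_P\ge c_1\}$ contains the $c_1$-neighborhood of every $S$. Let $z^*=(0,\dots,0,C_2)$. Take $C_2$ so large that, on $\Omega$, the margin $w\cdot z^*$ exceeds $1$ and the margins of all points introduced so far. Choose constants $c_3\ll c_2\ll1$.

- Client 1 puts mass $c_3$ on the law of $z(x)$ under $\mu$, and the rest at $z^*$.
- Client 2 puts mass $1/2$ at $z^*$, and gives the wall points $c_2$ times their coefficients in $W$. Its remaining mass, at least $1/4$, sits at a point $z^\circ$ with $|z^\circ|\le1/3$.

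Since $\kappa$ and $\tau$ are small, both clients have $s(w)=w\cdot z^*$ on $\Omega$. Each robust risk there equals the ordinary hinge risk plus $\tau(1+w\cdot z^*)$.

The loss of $z^\circ$ is affine on $\Omega$, and its gradient can be any sufficiently small vector. We can therefore choose $z^\circ$, depending only on the query, so that on $\Omega$,

$$
2F(w)=\text{const}+c_3\Big(\int(1-w\cdot z(x))_+\,d\mu(x)-\vartheta\lambda(w)\Big)+c_2W(w).
$$

The constant does not depend on $\mu$.

Let $w_S$ be the point of $S$ nearest to $w$. As $c_3\ll c_2$, we have $F(w)\ge F(w_S)+c|w-w_S|$ on $\Omega$. By convexity, $\min F=\min_SF$, and for small $\delta$ every $2\delta$-minimizer lies within $C\delta$ of $S$.

**Decoding.** For certification, the output determines $H_\mu(\zeta,b)$ to within $C\delta$.

For training, $F$ is affine along $S$, with slope $c_3(H_\mu(\zeta,b)-\vartheta)/2$ in $\lambda$. Whenever $|H_\mu(\zeta,b)-\vartheta|\ge C\delta$, comparing $\lambda(\hat w)$ with $\lambda_1/2$ therefore reveals the sign of this difference.

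Client 1's message does not depend on the query. Take $O(\log(1/\delta))$ independent copies of it. Simulate client 2 and the server for every query in a $\delta$-grid, and take medians or majorities. With probability at least $1/2$, this determines $H_\mu$ uniformly to within $C\delta$. It then identifies $\mu$ within the family of Lemma 3, taken with separation $3C\delta$.

By averaging, some fixed choice of the random bits identifies half of that family. If each message has at most $B$ bits, then

$$
C\,B\log(1/\delta)\ge c\,\delta^{-e(k)}.
$$

Taking $k=P-1$ and $k=P$ proves the two lower bounds. $\square$
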